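# The Exact Error of Steepest Descent for Linear SVM in the Primal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal SVM solver that minimizes the lower bound given by the whole subdifferential at the current point and then performs an optimal line search. For $N$ examples in general position in the unit ball of $\mathbb R^d$, $d\ge2$, we prove that its limiting error is at most $d(d-2)/(8\lambda N^2)$, where $\lambda$ is the regularization parameter. This bound is exact in every dimension, and it is approached on sets of data of positive measure. We also show that in high dimension the method fails on ordinary random data. On a separable mixture of three Gaussians, with probability tending to one, it stays forever next to its first iterate and misclassifies a fifth of the examples.

## 1 Introduction

The primal objective of a linear Support Vector Machine (SVM) is piecewise quadratic, with one flat kink per training example. This structure makes two exact operations affordable: one can describe the whole subdifferential at a point, and one can minimize the objective along a line. Several solvers rely on one or both of them [1,2,3].

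In Hyperpass, the solver of Do and Artières [1], the search direction comes from the maximum of three lower bounds. Two are cutting plane bounds, and they carry the convergence proof. The third, which we call the *local bound*, is built from the whole subdifferential. It agrees with the objective near the current point, so it always yields a descent direction. We ask how close to the optimum the local bound and the line search get on their own.

The resulting method is steepest descent with exact line search, which is known to fail on specially designed nonsmooth functions [4,5,6]. Those functions have curved or degenerate kinks, and neither kind occurs for an SVM with data in general position. One might therefore expect the cutting planes to be needed only for exceptional training sets. We show that this is false, and we measure what is lost without them.

**Exact worst case error.** For data in general position the limiting error is at most $d(d-2)/(8\lambda N^2)$. In particular the method converges in the plane. For every $d\ge3$ and all large $N$, the bound is approached on almost all training sets in some open set. Small random perturbations of the data are thus no remedy.

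**Failure on Gaussian data.** When $d\gg N^2\log N$, the error stays above a positive constant with probability tending to one, for an open family of Gaussian mixtures.

**Collapsing packs of hyperplanes.** Both failures have the same cause. The iterates zigzag across a pack of hyperplanes, and the steps squeeze the pack at a rate proportional to their length. The total distance travelled is then bounded by a multiple of the initial width of the pack.

Section 2 gives the setting and discusses earlier work. Section 3 describes one step of the method. Section 4 determines the worst case error, and Section 5 treats Gaussian data.

## 2 Preliminaries and Related Work

For examples $x_i\in\mathbb R^d$ with labels $y_i=\pm1$, let $z_i=y_ix_i$. The *residual* of example $i$ is $r_i(w)=1-\langle z_i,w\rangle$, and the objective is

$$f(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\max(0,r_i(w)).\tag{1}$$

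Its kinks are the hyperplanes $H^i=\{r_i=0\}$. The data are in *general position* if no point lies on $H^i$ for more than $d$ indices $i$. This holds for almost every training set.

We work with $F=Nf$ and $\Lambda=\lambda N$. The subgradients of $F$ at $w$ are the vectors $\Lambda w-\sum_i\beta_iz_i$, with $\beta_i=1$ if $r_i(w)>0$, $\beta_i=0$ if $r_i(w)<0$, and $\beta_i\in[0,1]$ otherwise [1, Theorem 1]. The local bound at $w$ [1, Eq. (12)] is

$$F_w(v)=F(w)+\max_{g\in\partial F(w)}\langle g,v-w\rangle+\frac\Lambda2\|v-w\|^2.\tag{2}$$

It keeps the hinge terms whose residual vanishes at $w$ and linearizes the others, so it depends only on the signs of the residuals at $w$. Exchanging min and max shows that its minimizer is $w-g/\Lambda$, where $g$ is the subgradient of least norm.

**Algorithm 1.** Steepest descent

1. $w_0\leftarrow0$, $t\leftarrow0$
2. $o_t\leftarrow\operatorname{argmin}F_{w_t}$ and $g_t\leftarrow\Lambda(w_t-o_t)$
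3. **if** $g_t=0$ **return** $w_t$
4. $\tau_t\leftarrow\operatorname{argmin}_\tau F(w_t-\tau g_t)$ and $w_{t+1}\leftarrow w_t-\tau_tg_t$
5. $t\leftarrow t+1$ and go to line 2

Arithmetic is exact. The *limiting error* is $E=\inf_tf(w_t)-\min f$.

The closest earlier results are the classical planar counterexamples for steepest descent. The function of Wolfe [4] has a conical tip, and that of Demyanov and Malozemov [5] has curved kinks. In the polyhedral example of [6, Chap. VIII], four affine pieces meet at one point. Theorem 1 shows that no planar SVM in general position behaves in this way.

Stable failures are known for other step rules. Asl and Overton [7] proved that the gradient method with an inexact Armijo–Wolfe search can fail at a single flat kink. On their function an exact search lands on the kink, and steepest descent then follows it. Li [8] obtained failure on open sets for subgradient methods with prescribed steps on nonconvex functions. For SVMs, the lower bounds of [9] concern the speed of cutting plane methods, which do converge.

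To our knowledge, neither a sharp bound on $E$ nor a failure of Algorithm 1 on generic or random training sets was known. The zigzag between two nearly orthogonal directions that we use is familiar from the quadratic case [10]. Our contribution is to show that it can be permanent and of finite length.

## 3 Local Bound and Line Search

By strong convexity and the optimality of $\tau_t$,

$$F(w_t)-F(w_{t+1})\ge\frac\Lambda2\|w_{t+1}-w_t\|^2>0.\tag{3}$$

During step $t$, the residual $r_j$ changes at the constant *rate* $\langle z_j,g_t\rangle$. Put $\hat z_j=\operatorname{sign}(\langle z_j,g_t\rangle)z_j$. Let $J_t$ be the set of $j$ such that $H^j$ meets the segment $[w_t,w_{t+1}]$ but does not contain $w_t$. The step is *hard* if $w_{t+1}\in H^j$ for some $j\in J_t$, and *soft* otherwise.

**Lemma 1.** *Let $o'_t=o_t+\frac1\Lambda\sum_{j\in J_t}\hat z_j$ and $h_t=\Lambda(w_{t+1}-o'_t)$. Then $h_t\in\partial F(w_{t+1})$ and $\langle g_t,h_t\rangle\le0$. If the step is soft, then $\langle g_t,h_t\rangle=0$ and*

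$$\langle w_{t+1}-o_t,\;w_{t+1}-o'_t\rangle=0.\tag{4}$$

*Proof.* Write $g_t=\Lambda w_t-\sum\beta_iz_i$. If $w_t\in H^i$, minimality of the norm forces $\beta_i=1$ when the rate of $r_i$ is positive, and $\beta_i=0$ when it is negative. So these coefficients remain valid along the whole ray.

The vector $h_t$ is obtained by switching the coefficients in $J_t$. Its coefficients are therefore valid at $w_{t+1}$ and just beyond. The right derivative of $F(w_t-\tau g_t)$ at $\tau_t$ is thus $-\langle g_t,h_t\rangle$. It is nonnegative, and it vanishes if the step is soft, since this function of $\tau$ is then differentiable at $\tau_t$. Finally, $w_{t+1}-o_t$ is parallel to $g_t$. $\square$

Next we exclude steps that end on two hyperplanes at once. Fix an index $p$. A point is *admissible* if $r_p<0$ there and it does not minimize $F$. An iterate is *regular* if it is admissible, lies on at most one hyperplane, and the next step leaves that hyperplane.

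**Lemma 2.** *Fix distinct nonzero vectors $z_i$, $i\ne p$. For almost every $z_p$, the following holds for all $T\ge1$. If $w_1,\dots,w_{T-1}$ are regular and $w_T$ is admissible, then $w_T$ lies on at most one hyperplane.*

*Proof.* Let $O$ be the finite set of points $\frac1\Lambda\sum_{i\in I}z_i$ with $p\notin I$. It does not depend on $z_p$. If $w_t$ is regular, all coefficients of $g_t$ are 0 or 1, so $o_t\in O$.

We assign a surface $\Sigma_t\ni w_t$ to each $1\le t\le T$. If $w_t$ lies on a hyperplane, we take such a hyperplane. The incoming step is transversal to it, by regularity of $w_{t-1}$ or because $w_0=0$. For $t<T$ the outgoing step is transversal too.

Otherwise $g_t=h_{t-1}$, and we take the sphere with diameter $[o_{t-1},o_t]$ given by (4). For $t=1$ we take instead the diameter $[0,o_1]$, since $g_1\perp w_1$. The point $w_t$ is not an endpoint of the diameter. Indeed, $w_t=o_t$ would be optimal. If $w_t=o_{t-1}$, no hyperplane was crossed, since the slope on arrival would otherwise be positive, and again $w_t$ would be optimal. Both steps therefore follow chords of the sphere and are transversal to it.

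Hence $w_{t+1}$ is the image of $w_t$ under the central projection from $o_t$, which is a local diffeomorphism from $\Sigma_t$ to $\Sigma_{t+1}$. Likewise $w_1$ is the central projection of $\sum_iz_i$ from the origin, so $z_p\mapsto w_1\in\Sigma_1$ is a submersion. There are countably many finite sequences of centres and surfaces. For each of them $z_p\mapsto w_T\in\Sigma_T$ is a submersion, and the preimage of every $H^i\cap H^j$ is a null set. $\square$

Finally we fix some notation for packs. Let $B$ be a ball. A *pack* is a set $C$ of $n$ indices that includes every hyperplane meeting $B$. Let $I$ be the set of indices outside $C$ whose residual is positive on $B$. For $w\in B$ and $S\subset C$, put

$$g(w,S)=\Lambda w-\sum_{i\in I\cup S}z_i .$$

- We call $w$ *high* if $\langle z_j,g(w,S)\rangle<0$ for all $j\in C$, where $S=\{j\in C:r_j>0\}$.
- We call $w$ *low* if $\langle z_j,g(w,S)\rangle>0$ for all $j\in C$, where $S=\{j\in C:r_j\ge0\}$.

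In both cases $g(w,S)$ satisfies the optimality conditions for the subgradient of least norm. The next step decreases all residuals of the pack from a high point, and increases them all from a low point.

We write $r\in\mathbb R^n$ for these residuals and $\bar r$ for their mean. Since $r\ge0$ on $S$ and $r\le0$ off $S$, with $k=|S|$ we have

$$\langle r-\bar r\mathbf 1,\mathbf 1_S\rangle=\frac{n-k}n\sum_{j\in S}|r_j|+\frac kn\sum_{j\notin S}|r_j|\ \ge\ \frac{\min(k,n-k)}n\|r\|_1.\tag{5}$$

## 4 Worst Case Analysis

### 4.1 Bounding the Error

**Theorem 1.** *Let $d\ge2$, and let the data be in general position with $\|z_i\|\le1$. Then, from any starting point,*

$$E\le\frac{d(d-2)}{8\lambda N^2}.$$

*Proof.* We may assume that the algorithm never stops. By (3), the iterates are bounded and the step lengths tend to zero. Let $w_\infty$ be an accumulation point, so that $F(w_t)>F(w_\infty)$ for all $t$.

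Let $Z=\partial F(w_\infty)$, and let $\gamma$ be its distance to the origin. Strong convexity gives $E\le\gamma^2/(2\lambda N^2)$. Suppose for a contradiction that

$$4\gamma^2>d(d-2).\tag{6}$$

Let $e$ be a unit vector with $\langle e,g\rangle\ge\gamma$ for all $g\in Z$.

The pair $(o_t,o'_t)$ takes finitely many values, say $M$. Choose a sequence of windows of $3M+4$ consecutive steps whose iterates converge to $w_\infty$, and index the steps by their position $s$ in the window. After passing to a subsequence, all hyperplanes that are met contain $w_\infty$. We may also assume that $J_s$, $o_s$, $o'_s$ and the signs of all residuals and rates are the same in every window.

Then $g_s$ and $h_s$ tend to points $\bar g_s,\bar h_s\in Z$ with $\langle\bar g_s,\bar h_s\rangle\le0$. Since $Z$ is convex,

$$2\gamma\le\|\bar g_s+\bar h_s\|\le\|\bar g_s-\bar h_s\|\le|J_s|.\tag{7}$$

By (6), **every step has $|J_s|\ge d-1$**, out of at most $d$ available hyperplanes. We first show that few steps are soft.

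**Soft steps for $d\ge3$.** Let $u=(\bar g_s+\bar h_s)/2$. We claim that $\langle u,g\rangle>0$ for all $g\in Z$. The coefficients of $u$ on $J_s$ equal $1/2$, so $\|u-g\|\le d-|J_s|/2$. If $b$ is the norm of the component of $u$ orthogonal to $e$, then

$$\langle u,g\rangle\ge\gamma^2-b\,(\|u-g\|-b).$$

If $|J_s|=d$, this is at least $\gamma^2-d^2/16>0$. If $|J_s|=d-1$, then (6) and (7) give $b^2\le\|u\|^2-\gamma^2<1/4$, and it is at least $\gamma^2-d/4>0$. This proves the claim.

Suppose that two soft steps $s<s'$ have the same pair $(o,o')$. Subtracting their equations (4) gives

$$\Big\langle w_{s+1}+w_{s'+1}-o-o',\ \sum_{l=s+1}^{s'}\tau_lg_l\Big\rangle=0.$$

The first vector tends to $2u/\Lambda$, so in late windows every term is positive. This is impossible, so at most $M$ steps are soft.

**Soft steps for $d=2$.** Here no step is soft. Suppose that step $s$ is. If it ran along a hyperplane, it would meet the hyperplane of $J_s$ at $w_\infty$, which contradicts $F(w_{s+1})>F(w_\infty)$. So $w_{s+1}$ lies on no hyperplane, and $g_{s+1}=h_s\perp g_s$.

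The next line search gives a subgradient $h\in\partial F(w_{s+2})$ orthogonal to $g_{s+1}$. Thus $h$ is a multiple of $g_s$. In late windows the multiple is positive, since both vectors have positive inner product with $e$. For $v=w_{s+1}-w_\infty$, convexity gives

$$\langle g_{s+1},v\rangle>0,\qquad\langle h,v\rangle=\langle h,w_{s+2}-w_\infty\rangle>0.$$

The orthogonal vectors $a=w_{s+1}-o_s$ and $a'=w_{s+1}-o'_s$ are positive multiples of $h$ and $g_{s+1}$, with norms at least $\gamma/(2\Lambda)$. Hence $\langle a+a',v\rangle\ge\gamma\|v\|/(2\Lambda)$. But (4) also holds at the limit point $w_\infty$, so

$$0=\langle a-v,a'-v\rangle=\|v\|^2-\langle a+a',v\rangle .$$

This is impossible for small $v\ne0$.

**Hard steps.** In both cases there are three consecutive hard steps $s-1,s,s+1$, followed by another step in the window. Since every step has at least $d-1$ new hyperplanes, each of $w_s,w_{s+1},w_{s+2}$ lies on exactly one hyperplane. Say $w_s\in H^i$ and $w_{s+1}\in H^j$.

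Step $s$ leaves $H^i$, crosses $d-2$ hyperplanes and ends on $H^j$. Step $s+1$ leaves $H^j$ and meets all the others in the opposite direction. Take the vectors $\hat z_l$ of step $s$, and let $m=\sum_{l\in J_s\setminus\{j\}}\hat z_l$. Then

$$\|m\|\le d-2,\qquad\bar g_s=\bar h_s+m+\hat z_j .$$

Moreover $\partial F(w_{s+1})=[h_s,h_s+\hat z_j]$. The vector $g_{s+1}$ is an endpoint of this segment, because its step leaves $H^j$.

*Case 1: $g_{s+1}=h_s$.* Minimality of the norm gives $\langle\hat z_j,\bar h_s\rangle\ge0$, hence $\langle m,\bar h_s\rangle\le-\|\bar h_s\|^2$. If $m^\perp$ is the component of $m$ orthogonal to $\bar h_s$, then

$$\|\bar h_s\|^2+\|m^\perp\|^2\le(d-2)^2.$$

The segment $[\bar h_s,\bar g_s]$ contains a point $g^\circ\perp\bar h_s$, and $\|g^\circ\|\le\|m^\perp\|+1$. The squared altitude of a right triangle is at most half the product of its legs. Therefore

$$4\gamma^2\le2\|\bar h_s\|(\|m^\perp\|+1)\le(d-2)^2+2(d-2)=d(d-2).$$

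*Case 2: $g_{s+1}=h_s+\hat z_j$.* For $d=2$ this vector is parallel to $g_s$, which is impossible after an exact line search. So $d\ge3$. With $q=\bar g_s-m/2$, we have

$$\bar g_s=q+\tfrac m2,\quad\bar h_s=q-\tfrac m2-\hat z_j,\quad\bar g_{s+1}=q-\tfrac m2,\quad\bar h_{s+1}=q+\tfrac m2+\hat z_i.$$

Adding the inequalities $\langle\bar g_s,\bar h_s\rangle\le0$ and $\langle\bar g_{s+1},\bar h_{s+1}\rangle\le0$ gives

$$4\|q\|^2+2\langle q,\hat z_i-\hat z_j\rangle\le\|m\|^2+\langle m,\hat z_i+\hat z_j\rangle.$$

The mean $q+(\hat z_i-\hat z_j)/4$ of the four points lies in $Z$. Let $\ell=\|\hat z_i+\hat z_j\|\le2$. Then $\|\hat z_i-\hat z_j\|^2\le4-\ell^2\le4(2-\ell)$, and so

$$4\gamma^2\le(d-2)^2+(d-2)\ell+(2-\ell)\le d(d-2).$$

Both cases contradict (6). $\square$

### 4.2 Attaining the Bound

**Theorem 2.** *Let $d\ge3$ and $0<\lambda<1/6$. For every $N\ge N_0(d,\lambda)$ and every $\eta>0$, there is a nonempty open set of training sets in the unit ball, on almost all of which Algorithm 1 has*

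$$E\ge(1-\eta)\frac{d(d-2)}{8\lambda N^2}.$$

*Proof.* Multiplying the data by $\theta$ and $\lambda$ by $\theta^2$ preserves all objective values along the run. It therefore suffices to use data of norm arbitrarily little above one. The threshold $N_0$ below is locally uniform in $\lambda$.

**A planar skeleton.** Let $a=(d-2)/2$, and choose $\gamma>0$ with

$$a(a+\tfrac12)<\gamma^2<a(a+1)=d(d-2)/4.$$

Put $\omega=(a+\frac12)/\gamma$, $\bar w=e_1+\omega e_2$ and $c=\frac d2e_1+\gamma e_2$. Note that $2<\|\bar w\|^2<3$.

The pack consists of $d$ copies of $e_1$. Split the other examples as evenly as possible into $N_1$ copies of $z'$ and $N_2$ copies of $z''$, where

$$z'=\frac{5\bar w}{4\|\bar w\|^2}+\frac{c-de_1}{N_1},\qquad z''=\frac{\Lambda\bar w-c}{N_2}.$$

For large $N$, uniformly in $\gamma$, both vectors have norm below one. Also, the residual of $z'$ is negative and that of $z''$ is positive on the segment from $\bar w$ to $\bar w-\gamma e_2/\Lambda$. Along this segment $f$ decreases by $\gamma^2/(2\lambda N^2)$.

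Since $\gamma^2$ can be taken close to $d(d-2)/4$, it suffices to trap the iterates arbitrarily close to $\bar w$, for data arbitrarily close to the skeleton. In Lemma 2 we let $p$ be the index of a copy of $z'$.

The sum of the data is a positive multiple of $\bar w$. For $|S|=k$ we have $g(\bar w,S)=G_k:=c-ke_1$. The following strict inequalities hold:

- $\langle G_k,\bar w\rangle=d-\frac12-k$ is negative for $k=d$ and positive for $k<d$.
- $\langle G_k,G_{d-1}\rangle=\gamma^2-a(\frac d2-k)$ is negative for $k=0$ and positive for $k>0$.
- $\langle G_k,G_1\rangle=\gamma^2+a(\frac d2-k)$ is negative for $k=d$ and positive for $k<d$.

The rates of the pack are $-a$ for $k=d-1$ and $+a$ for $k=1$. All these signs persist under small changes of the data and of $w$.

In the absence of ties, the first line search therefore ends on the first hyperplane of the pack that it meets, at a high point. As long as the run stays near $\bar w$, every later step crosses the pack and ends on its last hyperplane. The iterates alternate between high points with $|S|=d-1$ and low points with $|S|=1$.

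**Opening the pack.** Fix a unit vector $q\in\mathbb R^d$ orthogonal to $\mathbf 1$, and let $\Pi$ be the orthogonal projector onto $\{\mathbf 1,q\}^\perp$. Choose $\zeta_1,\dots,\zeta_d$ in the span of $e_3,\dots,e_d$ with Gram matrix $\Pi$.

Let $v=\omega e_1-e_2$. Then $v\perp\bar w$. Since $a\omega<\gamma$, it has negative inner product with both $G_1$ and $G_{d-1}$. For a small $\delta>0$, replace the pack by

$$z_j=e_1+\delta\zeta_j+\delta^3q_jv.\tag{8}$$

The sum of the data is unchanged, and all $d$ hyperplanes still contain $\bar w$.

Let $\dot r$ be the vector of rates $\langle z_j,g(w,S)\rangle$, for $|S|\in\{1,d-1\}$. At $w=\bar w$,

$$\Pi\dot r=-\delta^2\Pi\mathbf 1_S,\qquad\langle q,\dot r\rangle=\delta^3\langle v,g(\bar w,S)\rangle.$$

By continuity there are constants $0<c_1<c_2$, independent of $\delta$, such that

$$\|\Pi\dot r+\delta^2\Pi\mathbf 1_S\|\le\delta^3,\qquad-c_2\delta^3\le\langle q,\dot r\rangle\le-c_1\delta^3,\qquad|\dot r_j|\ge\tfrac14\tag{9}$$

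for all $w$ in a small ball $B$ around $\bar w$ and all training sets in a small neighbourhood $\mathcal U$ of this one. We take $B$ and $\mathcal U$ so small that every point of $B$ is admissible.

**An invariant cone.** Put $u=\langle q,r\rangle$ and $\rho=\Pi r$. We show that, for small $\delta$, the steps described above preserve

$$\|\rho\|\le4du.\tag{10}$$

One residual vanishes at the start of each step. So (9) gives $\tau\le4\|r\|_\infty\le8(\|\rho\|+u)$.

If $\|\rho\|\le2du$, then $\rho$ and $u$ change by $O(\delta^2u)$, and (10) persists.

Otherwise $\tau\le16\|\rho\|$. Since $|\langle q,\mathbf 1_S\rangle|\le1$, inequality (5) gives

$$\langle\rho,\mathbf 1_S\rangle\ge\|r\|_1/d-u\ge\|\rho\|/(2d).$$

Writing $\dot\rho=\Pi\dot r$ and using (9), we get

$$\|\rho+\tau\dot\rho\|\le\|\rho\|+\tau\frac{\langle\rho,\dot\rho\rangle}{\|\rho\|}+\frac{\tau^2\|\dot\rho\|^2}{2\|\rho\|}\le\|\rho\|-\tau\Big(\frac{\delta^2}{2d}-O(\delta^3)\Big).$$

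Meanwhile $4du$ decreases by at most $4dc_2\delta^3\tau$. So (10) persists again.

Thus $u$ stays nonnegative. By (9), $\sum_{t\ge1}\tau_t\le u(w_1)/(c_1\delta^3)$, where the sum runs over the steps made so far. The next crossing of the pack has length $O(u(w_1))$.

Now suppose that $w_1$ satisfies (10), is close enough to $\bar w$, and has $u(w_1)$ small enough. By induction, every step stays in $B$ and has the form described above. Lemma 2 excludes ties at each stage, outside a null set of data.

**Entering the cone.** Replace $v$ by $v-\iota e_1$ in (8), where $\iota>0$ is small enough that the data remain in $\mathcal U$. The sum of the data is again unchanged. Hence $w_1=s\bar w$, with $s\to1$ as $\iota\to0$, and at this point

$$\rho=0,\qquad u=s\iota\delta^3>0.$$

For small $\iota$, all the conditions on $w_1$ hold strictly. Since $w_1$ depends continuously on the data, they hold on an open set. $\square$

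## 5 Results on Gaussian Data

Theorem 1 allows a constant error when $d$ is large compared with $N$. We now show that such an error occurs without any tuning of the sample.

### 5.1 Model and Main Result

Fix finitely many centres $\mu_c$ in a fixed coordinate subspace, weights $\pi_c>0$ summing to one, and $\sigma,\lambda>0$. Draw the examples independently as

$$z_i=\mu_{c(i)}+\xi_i,\qquad c(i)\sim\pi,\qquad\xi_i\sim\mathcal N(0,\sigma^2I_d/d).$$

We let $d\gg N^2\log N$, a regime also used in the study of overparameterized linear classifiers [11]. The noiseless objective is

$$\bar f(w)=\frac\lambda2\|w\|^2+\sum_c\pi_c\max(0,1-\langle\mu_c,w\rangle).$$

Let $\bar w$ minimize $\bar f$ along the ray through $\bar\mu=\sum_c\pi_c\mu_c\ne0$. We make three assumptions.

- **(C1)** Exactly one centre $\mu$, of weight $\pi_*$, satisfies $\langle\mu,\bar w\rangle=1$. Thus $\partial\bar f(\bar w)$ is a segment $G(\beta)=G(0)-\beta\pi_*\mu$, $0\le\beta\le1$.
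- **(C2)** There are $0<\beta^-<\beta^+<1$ such that $G(\beta^-)$ and $G(\beta^+)$ are nonzero and orthogonal, and one of them is orthogonal to $\bar w$.
- **(C3)** Neither $\|G(\beta^+)\|^2/\|G(\beta^-)\|^2$ nor its inverse is an integer.

These conditions are stable under small changes of the centres, the weights and $\lambda$. By (C2) the segment misses the origin, so $\Delta=\bar f(\bar w)-\min\bar f$ is positive.

**Theorem 3.** *Assume (C1)–(C3). Let $N\to\infty$ and $d/(N^2\log N)\to\infty$. With probability tending to one, Algorithm 1 satisfies*

$$\sup_{t\ge1}\|w_t-\bar w\|=o(1)\qquad\text{and}\qquad E\ge\Delta-o(1).$$

For example, take the centres $(2,1)$, $(1,-\frac23)$, $(-1,1)$ with weights $\frac15,\frac35,\frac15$, and any $\lambda<\frac1{10}$. Then $\bar w=(1,0)$ and

$$G(\beta)=\big(\lambda+\tfrac15-\tfrac35\beta,\ \tfrac25\beta-\tfrac15\big).$$

The conditions hold with $\beta^-=\frac13+\frac53\lambda$, $\beta^+=\frac12$ and ratio $\frac94$. So every iterate $w_t$, $t\ge1$, misclassifies the whole third cluster and has objective at least $\frac25-o(1)$. Yet $w=(5,6)$ separates the data and has objective $61\lambda/2+o(1)$.

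### 5.2 Locking of the Zigzag

Each line search rounds the number of crossed hyperplanes to an integer. The next lemma shows that these rounding errors do not accumulate.

**Lemma 3.** *Let $a^+,a^->0$, with neither $a^+/a^-$ nor $a^-/a^+$ an integer. There is $\nu>0$ such that the following holds for large $N$. Let $(A_t)$ be a sequence whose terms lie alternately in two translates of $\mathbb Z$, and alternately within $\nu N$ of $a^+N$ and $a^-N$. If, for a fixed $\Gamma$ and all $t$,*

$$\Gamma/A_t-1-\nu\le A_{t+1}\le\Gamma/A_t+\nu,$$

*then $A_{t+2j}\ge A_t-1$ for all $t$ and all $j\ge0$.*

*Proof.* By symmetry, suppose that $A_t$ is near $a^-N$. Let $\vartheta=a^+/a^-$, and let $b>0$ be its distance to $\mathbb Z$. We have

$$\frac\Gamma{A_t-1}-\frac\Gamma{A_t}=\vartheta+O(\nu)+o(1).$$

So for some $P\in\{A_t-1,A_t\}$, the number $\Gamma/P$ is at distance at least $b/3$ from the lattice of $A_{t+1}$. Let $Q$ be the largest point of that lattice below $\Gamma/P$. Then

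$$\Gamma/P\le Q+1-b/3,\qquad\Gamma/Q\ge P+b/(6\vartheta).$$

For small $\nu$, a term of the parity of $t$ that is at least $P$ is therefore followed by a term at most $Q$. That term is in turn followed by a term at least $P$. $\square$

### 5.3 Proof of Theorem 3

Rescale so that $\|\mu\|=1$, and put $a^\pm=\mp\langle G(\beta^\pm),\mu\rangle$. All vectors $G(\beta)$ have the same component orthogonal to $\mu$. By (C2) its squared norm is $a^+a^-$, and $a^\pm>0$. The ratio in (C3) equals $a^+/a^-$.

Some centre has a negative residual at $\bar w$. Otherwise $G(1)=\lambda\bar w-\bar\mu$ would be parallel to $\bar w$. One of the vectors $G(\beta^\pm)$ would then be orthogonal to two points of the segment, and hence to itself. We apply Lemma 2 with $p$ in the cluster of such a centre.

By the usual Gaussian and chi-square tail bounds, the following holds with probability tending to one. The clusters have sizes $(\pi_c+o(1))N$, and

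$$|\langle\xi_i,\xi_j\rangle-\sigma^21_{i=j}|\le\delta,\qquad|\langle\xi_i,\mu_c\rangle|\le\delta\tag{11}$$

for all $i,j,c$, where $\delta=O(\sqrt{\log N/d})=o(1/N)$. We work on this event and outside the null set of Lemma 2. All estimates are uniform in the number of steps.

The functions $f$ and $\bar f$ differ by $o(1)$ at $\bar w$ and at the minimizer of $\bar f$, and $f$ is uniformly Lipschitz near $\bar w$. So the second claim of the theorem follows from the first.

**The pack.** Let $C$ be the cluster of $\mu$, of size $n$. For a small constant $\eta$, the ball $B$ of radius $2\eta$ around $\bar w$ consists of admissible points and meets no hyperplane outside $C$. On $B$, (11) gives

$$g(w,S)/N=G(|S|/n)+O(\|w-\bar w\|)+o(1).\tag{12}$$

Define

$$\kappa=\Lambda-\sum_{i\in I}\langle\mu,\mu_{c(i)}\rangle,\qquad\Gamma(w)=\|g(w,\emptyset)\|^2-\kappa^2+\sigma^2\kappa.$$

The function $\Gamma$ is $O(N^2)$-Lipschitz on $B$, and $\Gamma(\bar w)=(a^+a^-+o(1))N^2$.

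Suppose that the residuals of the pack at $w$ are $O(\delta)$. Using $\langle z_j,w\rangle=1-r_j$ and (11), we obtain for $j\in C$ and $S'\subset S\subset C$

$$\langle z_j,g(w,S)\rangle=\kappa-|S|-\sigma^21_{j\in S}+o(1),\tag{13}$$

$$\langle g(w,S),g(w,S')\rangle=\Gamma(w)-(|S|-\kappa+\sigma^2)(\kappa-|S'|)+o(N).\tag{14}$$

Let $S_t$ be the set associated with a high or low iterate $w_t$. Its *amplitude* is $A_t=|S_t|-\kappa+\sigma^2$ if it is high, and $A_t=\kappa-|S_t|$ if it is low. The nominal values are $a^+N$ and $a^-N$ respectively.

To measure the width of the pack, let $\beta_0=\frac12\min(\beta^-,1-\beta^+)$ and

$$\rho=r-\bar r\mathbf 1,\qquad U=\|\rho\|_\infty,\qquad V=\|\rho\|/\sqrt n,\qquad\Psi=U+15V/\beta_0.$$

**The first iterate.** The first direction is $\frac1N\sum z_i=\bar\mu+o(1)$, so strong convexity gives $w_1=\bar w+o(1)$. By (11), the residuals of the pack at $w_1$ differ by $O(\delta)$. Fix a constant $K$ with $2\Psi(w_1)\le K\delta$.

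By Lemma 2, $w_1$ lies on at most one hyperplane. The affine function $\langle G(\beta),\bar w\rangle$ is nonconstant and vanishes at $\beta^+$ or $\beta^-$. By (12) and the optimality of the line search, the fraction of positive residuals in the pack is within $o(1)$ of that value.

In particular both signs occur, so $\|r\|_\infty\le2U\le K\delta$. By (13), $w_1$ is high or low, hence regular, and its amplitude is nominal up to $o(N)$.

We now argue by induction. Assume that $w_1,\dots,w_T$ are regular and alternately high and low, and that they satisfy

$$\|w_t-\bar w\|\le\eta,\qquad\|r(w_t)\|_\infty\le K\delta,\qquad|A_t-a^\pm N|\le\eta N.\tag{15}$$

**One step.** Let $w_t$ be high, with $t\le T$. The low case is symmetric. By (13), all residuals of the pack decrease at rate $\Theta(N)$. They all become negative within distance $O(\delta)$ along the ray.

Over this distance each $g(w,S')$ changes by $o(1)$. By (14), the slope at a point with $l$ positive residuals in the pack is

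$$A_t(\kappa-l)-\Gamma(w_t)+o(N).$$

It changes sign at $l=\beta^-n+O(\eta N)$. So, for small $\eta$, the step ends within this distance, at an admissible point. By Lemma 2 that point lies on at most one hyperplane. By (13) it is low and regular.

Both $|S_t|$ and $|S_{t+1}|$ lie in $[\beta_0n,(1-\beta_0)n]$. The signs of the left and right slopes at $w_{t+1}$ give

$$\frac{\Gamma(w_t)}{A_t}-1-o(1)\le A_{t+1}\le\frac{\Gamma(w_t)}{A_t}+o(1).\tag{16}$$

**The pack collapses.** Put $m=\|r(w_t)\|_1/n$. At least $\beta_0n$ residuals move toward zero at rate $\Omega(N)$ during the whole step, without passing it. Hence $\tau=\tau_t=O(m/N)$.

Let primes denote values after the step. By (13),

$$\rho'=\rho-\tau\sigma^2\Big(\mathbf 1_{S_t}-\frac{|S_t|}n\mathbf 1\Big)+\tau\chi,\qquad\|\chi\|_\infty=o(1).$$

Write $\theta=\sigma^2\beta_0$. From (5) and $\|\rho\|_1\le2nm$ we get

$$V'^2\le V^2-2\theta\tau m+o(\tau m)+O(\tau^2)\le V^2-\theta\tau m.$$

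There are two cases.

- If $U\le3m$, then $V\le3m$, so $V'\le V-\theta\tau/6$. Also $U'\le U+2\sigma^2\tau$.
- If $U>3m$, recall that $|\bar r|\le m$. Every coordinate with $|\rho_j|>2m$ has the sign of $r_j$, so it moves toward zero by at least $\theta\tau/2$, without passing it. The other coordinates stay below $5m/2$ in absolute value. Hence $U'\le U-\theta\tau/2$, while $V'\le V$.

In both cases $\Psi'\le\Psi-\theta\tau/2$. It follows that

$$\|r(w_{T+1})\|_\infty\le2\Psi(w_1)\le K\delta,\qquad\sum_{t=1}^T\tau_t=O(\delta).$$

Since $\|g_t\|=O(N)$, the whole path from $w_1$ to $w_{T+1}$ has length $O(N\delta)=o(1)$. This proves the first two bounds in (15) for $T+1$.

**The amplitudes stay in place.** Along this path, $\Gamma$ has total variation $o(N^2)$. Take $\nu$ from Lemma 3, and choose $\eta$ much smaller than $\nu$. Split the steps greedily into consecutive blocks, within each of which $\Gamma(w_t)$ stays within $\nu\min(a^+,a^-)N/4$ of its first value. There are $o(N)$ blocks.

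By (16), Lemma 3 applies within each block. There, each of the two alternating amplitudes loses at most 1. Moreover, (16) always gives $A_{t+2}=A_t+O(1)$, because $\Gamma$ changes by $o(N)$ in one step. So each amplitude loses $O(1)$ between blocks.

Hence $A_t\ge a^\pm N-o(N)$ for all $t\le T+1$. Since (16) also gives $A_tA_{t+1}=(a^+a^-+o(1))N^2$, we conclude that $A_t=a^\pm N+o(N)$.

This proves the last bound in (15) and closes the induction. The infinite path from $w_1$ therefore has length $o(1)$. $\square$

## 6 Conclusion

We determined the worst limiting error of steepest descent with exact line search on SVM training sets in general position. It is $d(d-2)/(8\lambda N^2)$, which is small when the examples greatly outnumber the features. In high dimension the method can stay next to its first iterate on Gaussian data, although every step is an optimal descent step. The cutting plane bounds of [1] are therefore needed for generic data as well as for degenerate data.

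Our results concern the local bound used alone, and Theorem 1 gives no rate. We do not know whether Theorem 3 holds without (C3) or for $d$ of order $N$, nor whether the full Hyperpass algorithm terminates on generic data.
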